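\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sym}{sym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Practical Synchronization of Heterogeneous Linear
Systems under LMI and Small-Gain Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider leader-following networks of linear agents with a common input
matrix, norm-bounded mismatches in the state matrices, and static diffusive
coupling. Ardelean, Casadei and Frasca showed that a linear matrix inequality
(LMI) of fixed size, together with a spectral small-gain condition, yields an
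explicit Input-to-State Stability (ISS) bound on the synchronization error.
We give a short, self-contained proof of their theorem, with the same
constants, in both continuous and discrete time. The LMI is evaluated at one
vector, and the largest excess of the local storage functions over a decaying
envelope is then bounded by solving one scalar inequality. The proof needs no
Schur complements, nonsmooth analysis, or comparison theorem for systems. It
also shows that, under the same LMI, a weaker small-gain condition suffices.
\end{abstract}

\section{Introduction}

Synchronization asks a group of dynamical systems to follow a common
trajectory while each of them communicates only with its neighbors. For
identical linear agents, the theory is classical \cite{scardovi}. For
nonidentical agents, exact synchronization requires a shared internal model
\cite{wieland}. Without one, the natural goal is \emph{practical
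synchronization}, in which the error is ultimately bounded
\cite{montenbruck,panteley}.

Ardelean, Casadei and Frasca \cite{acf} recently gave a design for this
problem in continuous time (CT) and discrete time (DT). For linear agents with
a common input matrix and norm-bounded mismatches, their Theorem~1 derives an
explicit ISS estimate from a small-gain condition and an LMI whose size is
independent of the number of agents. Their proof has two stages. The first
establishes a robust dissipation inequality through the S-procedure and a
convexity argument, and links its matrix form to the LMI by Schur complements
and congruences. The second builds a max-type Lyapunov function as in
\cite{drw2010}, treats its nonsmoothness with Clarke's generalized gradient,
and integrates the result separately in CT and DT.

This paper shortens both stages and obtains one further consequence.
\begin{itemize}
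\item We obtain the dissipation inequality by substituting one vector into the
LMI (Lemma~\ref{lem:diss}). This replaces Lemmas~1--2 and Propositions~1--2 of
\cite{acf} in the proof of the theorem.
\item We prove the theorem, with all its constants, without differentiating a
maximum (Theorem~\ref{th:main}). The largest excess $M$ of the weighted
storage functions over an exponential envelope satisfies
$M\le(1-\theta)M+\mathrm{const}$ with $\theta\in(0,1]$. One calculation covers
CT and DT.
\item We show that, under the same LMI, the small-gain condition
$\gamma\rho(D\mathcal A)<\alpha$ can be relaxed to
$\gamma\rho(\mathcal A)^2<\alpha$ (Corollary~\ref{cor:relaxed}). Here
$\alpha,\gamma$ are LMI parameters, and $D,\mathcal A$ are the in-degree and
adjacency matrices of the followers.
\end{itemize}

The theorem and the LMIs belong to \cite{acf}, and the ideas behind our proof
are classical. Reading an LMI as a quadratic form in an enlarged vector of
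signals is standard \cite{boyd,deoliveira}. Bounding a finite-horizon supremum
by a fraction of itself is the small-gain argument of Zames \cite{zames},
whose ISS version for networks is in \cite{drw2007}. Comparison with an
exponential envelope is familiar from Halanay's inequality \cite{halanay}.

Our argument differs as follows from the usual alternatives to a max-type
function. The vector Lyapunov method \cite{bellman,bailey} could also supply
the second stage, but it rests on a comparison theorem for an $N$-dimensional
positive system. We need only a scalar sign rule. Trajectory-based proofs,
such as that of \cite[Thm.~1]{gatke}, establish boundedness first and decay in
a second pass. Subtracting the envelope before taking the supremum gives both
at once, at the required rate. Sum-type Lyapunov functions, as in
\cite[Thm.~2]{gatke}, are smooth, but their constants involve a left weight
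vector of the gain matrix, whereas the theorem is stated for an arbitrary
admissible right one.

Section~\ref{sec:prelim} proves two elementary facts, and
Section~\ref{sec:problem} describes the network. Section~\ref{sec:main}
contains the proof of the theorem. An example follows in
Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
\begin{itemize}
\item Time: $\mathbb T=\mathbb R_{\ge0}$ in CT and $\mathbb T=\{0,1,\dots\}$
in DT. We put $\mathbb T_t=\mathbb T\cap[0,t]$. The set $\mathcal I_t$ is
$[0,t]$ in CT and $\{0,\dots,t-1\}$ in DT. A supremum over the empty set is
$0$, and $0^0=1$.
\item Operators: for a state $x$, $\delta x$ is $\dot x$ in CT and $x(t+1)$ in
DT. For a real signal $y$, $\partial y$ is $\dot y$ in CT and $y(t+1)-y(t)$ in
DT. In CT, inputs are measurable and locally bounded, solutions are locally
absolutely continuous, and relations involving derivatives hold almost
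everywhere.
\item Vectors and matrices: $\|\cdot\|$ is the Euclidean or induced norm,
$\rho$ is the spectral radius, $\col$ stacks vectors, and
$\sym(S)=S+S^\top$. The symbols $\succ,\preceq$ refer to definiteness, while
$<,\le$ are entrywise.
\end{itemize}

\section{Preliminaries on Input-to-State Stability and Small-Gain Theory}
\label{sec:prelim}

A time-invariant system with state $z$ and input $p$ is \emph{ISS} if
$\|z(t)\|\le\phi(\|z(0)\|,t)+\psi(\sup_{s\in\mathbb T_t}\|p(s)\|)$ along all
solutions, for some $\phi$ of class $\mathcal{KL}$ and $\psi$ of class
$\mathcal K$. We use no theorem of ISS theory, only the following two facts.

\emph{(F1) Sign rule.} Let $\alpha>0$, with $\alpha\le1$ in DT, and let $y$ be
a real signal, absolutely continuous in CT. If $y(0)\le0$ and
$\partial y\le-\alpha y$ on $\mathcal I_t$, then $y\le0$ on $\mathbb T_t$.
Indeed, in CT the function $\exp(\alpha s)y(s)$ is nonincreasing, and in DT we
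have $y(s+1)\le(1-\alpha)y(s)$ with $1-\alpha\ge0$.

\emph{(F2) Weights.} Let $\Gamma\ge0$ be a square matrix with
$\rho(\Gamma)<1$. Then vectors $c$ with $\Gamma c<c$ exist, and all of them
are positive. Indeed, they are exactly the vectors
$(I-\Gamma)^{-1}r=\sum_{k\ge0}\Gamma^kr\ge r$ with $r>0$.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Network Model}

As in \cite{acf}, a leader $x_0\in\mathbb R^n$ and followers
$x_1,\dots,x_N\in\mathbb R^n$ obey
\begin{align*}
\delta x_0&=(A+\Delta_0)x_0,\\
\delta x_i&=(A+\Delta_i)x_i+Bu_i,\quad
u_i=K\sum_{j=0}^Na_{ij}(x_i-x_j),
\end{align*}
where $a_{ij}\ge0$ and $a_{ii}=0$. The in-degrees $d_i=\sum_{j=0}^Na_{ij}$
include the weight of the leader. We write $D=\diag(d_1,\dots,d_N)$ and
$\mathcal A=[a_{ij}]_{i,j=1}^N$. From now on, $i$ and $j$ range over
$1,\dots,N$, so that $\sum_ja_{ij}\le d_i$.

\begin{assumption}[Bounds]\label{ass:bounds}
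The matrices $\Delta_0,\dots,\Delta_N$ have norm at most $\bar\delta$, and
$d_1,\dots,d_N\in[d_{\min},d_{\max}]$.
\end{assumption}

The setting of \cite{acf} also includes a spanning tree and a bounded,
non-vanishing leader trajectory. The estimates below need neither as a
separate hypothesis.

\subsection{Error Dynamics}

Put $e_i=x_i-x_0$, $v_i=\sum_ja_{ij}e_j$ and $F_i=A+d_iBK$. Subtracting the
leader's equation from that of follower $i$ gives
\begin{equation}\label{eq:error}
\delta e_i=F_ie_i-BKv_i+w_i+\Delta_ie_i,
\end{equation}
with $w_i=(\Delta_i-\Delta_0)x_0$. We study \eqref{eq:error} for arbitrary
inputs $w_i$, and write $e=\col(e_1,\dots,e_N)$, $w=\col(w_1,\dots,w_N)$ and
$\|w\|_\infty=\max_i\|w_i\|$.

\subsection{Practical Synchronization Objective}

\begin{definition}[Practical Synchronization \cite{acf}]
The network is practically synchronized if \eqref{eq:error}, with
$w_i=(\Delta_i-\Delta_0)x_0$, is ISS with respect to $x_0$.
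\end{definition}

\section{Main Results}
\label{sec:main}

We first recall the LMIs of \cite{acf} and read a dissipation inequality off
them (Lemma~\ref{lem:diss}). We then derive the network estimate
(Theorem~\ref{th:main}).

\subsection{LMI Conditions and Dissipativity}

With $Z_d=AX+dBY$, define $\mathcal L(d)$ in CT as
\begin{equation}\label{eq:ct}
\resizebox{0.88\columnwidth}{!}{$
\begin{bmatrix}
\sym(Z_d)+\alpha X&-BY&I&\tau I&\bar\delta X\\
-Y^\top B^\top&-\gamma X&0&0&0\\
I&0&-\eta I&0&0\\
\tau I&0&0&-\tau I&0\\
\bar\delta X&0&0&0&-\tau I
\end{bmatrix}$}
\end{equation}
and in DT as
\begin{equation}\label{eq:dt}
\resizebox{0.88\columnwidth}{!}{$
\begin{bmatrix}
(\alpha-1)X&0&0&Z_d^\top&0&\bar\delta X\\
0&-\gamma X&0&-Y^\top B^\top&0&0\\
0&0&-\eta I&I&0&0\\
Z_d&-BY&I&-X&\tau I&0\\
0&0&0&\tau I&-\tau I&0\\
\bar\delta X&0&0&0&0&-\tau I
\end{bmatrix}.$}
\end{equation}

\begin{assumption}[LMI Feasibility]\label{ass:lmi}
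There are $X=X^\top\succ0$, $Y$ and $\alpha,\gamma,\eta,\tau>0$ such that
$\mathcal L(d_{\min})\preceq0$ and $\mathcal L(d_{\max})\preceq0$. The gain is
$K=YX^{-1}$.
\end{assumption}

In DT this forces $\alpha\le1$, because the first diagonal block of
\eqref{eq:dt} is $(\alpha-1)X$. Set $P=X^{-1}$, $V(z)=z^\top Pz$ and
$V_i=V(e_i)$.

\begin{lemma}[Dissipation]\label{lem:diss}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:lmi}, every solution of
\eqref{eq:error} satisfies
\begin{equation}\label{eq:diss}
\partial V_i\le-\alpha V_i+\gamma V(v_i)+\eta\|w_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal L$ is affine in $d$, we have $\mathcal L(d_i)\preceq0$. In CT
take
\[
\xi=\col\big(Pe_i,\;Pv_i,\;w_i,\;\Delta_ie_i/\tau,\;\bar\delta e_i/\tau\big),
\]
and in DT insert $P\,\delta e_i$ after $w_i$. Put
\[
S=\frac{\bar\delta^2\|e_i\|^2-\|\Delta_ie_i\|^2}{\tau}
-\gamma V(v_i)-\eta\|w_i\|^2 .
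\]
Using $Z_{d_i}P=F_i$ and $YP=K$, we find that $\xi^\top\mathcal L(d_i)\xi$
equals
\[
S+\alpha V_i+2e_i^\top P\,(F_ie_i-BKv_i+w_i+\Delta_ie_i)
\]
in CT, and
\begin{multline*}
S+(\alpha-1)V_i-V(\delta e_i)\\
+2(\delta e_i)^\top P\,(F_ie_i-BKv_i+w_i+\Delta_ie_i)
\end{multline*}
in DT. The last factor is $\delta e_i$ by \eqref{eq:error}, so both
expressions equal $S+\alpha V_i+\partial V_i$. This quantity is therefore
nonpositive, and $\|\Delta_ie_i\|\le\bar\delta\|e_i\|$ gives \eqref{eq:diss}.
\end{proof}

\subsection{Synchronization Result}

\begin{theorem}[Practical Synchronization {\cite[Thm.~1]{acf}}]
\label{th:main}
Let Assumptions~\ref{ass:bounds} and~\ref{ass:lmi} hold, and suppose that
\begin{equation}\label{eq:sg}
\gamma\,\rho(D\mathcal A)<\alpha .
\end{equation}
Then there are vectors $c\in\mathbb R^N$ with
$\frac\gamma\alpha D\mathcal Ac<c$. Every such $c$ is positive, and
\[
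\theta:=\min_i\Big(1-\frac\gamma\alpha\,
\frac{d_i\sum_ja_{ij}c_j}{c_i}\Big)\in(0,1].
\]
Let $\beta(t)=\exp(-\theta\alpha t)$ in CT and $\beta(t)=(1-\theta\alpha)^t$
in DT. With $c_{\max}=\max_ic_i$ and $c_{\min}=\min_ic_i$, let
\[
\kappa=\frac{Nc_{\max}\lambda_{\max}(P)}{c_{\min}\lambda_{\min}(P)},\qquad
\zeta=\frac{Nc_{\max}\,\eta}{\theta\alpha\,c_{\min}\lambda_{\min}(P)} .
\]
Every solution of \eqref{eq:error} satisfies, for all $t\in\mathbb T$,
\begin{equation}\label{eq:iss}
\|e(t)\|^2\le\kappa\beta(t)\|e(0)\|^2
+\zeta\sup_{s\in\mathcal I_t}\|w(s)\|_\infty^2 .
\end{equation}
In particular, \eqref{eq:error} is ISS with respect to $w$. The network is
practically synchronized, and for $w_i=(\Delta_i-\Delta_0)x_0$ the last term
of \eqref{eq:iss} is at most
$4\bar\delta^2\zeta\sup_{s\in\mathcal I_t}\|x_0(s)\|^2$.
\end{theorem}

\begin{proof}
The claims about $c$ and $\theta$ follow from (F2). The Cauchy--Schwarz
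inequality and the definition of $\theta$ give
\begin{equation}\label{eq:weights}
\gamma\Big(\sum_ja_{ij}\sqrt{c_j}\Big)^2
\le\gamma d_i\sum_ja_{ij}c_j\le(1-\theta)\alpha c_i .
\end{equation}
Fix $t$, and let $W=\sup_{s\in\mathcal I_t}\|w(s)\|_\infty^2$. The envelope
$b(s)=\beta(s)\max_jV_j(0)/c_j$ satisfies $\partial b=-\theta\alpha b$. The
largest excess over it,
\[
M=\max_j\,\max_{s\in\mathbb T_t}\big(V_j(s)/c_j-b(s)\big),
\]
is finite by continuity, and nonnegative as $s=0$ shows.

On $\mathbb T_t$ we have $V_j\le c_j(b+M)$ for all $j$. The triangle
inequality for the norm $\sqrt V$ and \eqref{eq:weights} then yield
\[
\gamma V(v_i)\le(1-\theta)\alpha c_i\,(b+M).
\]
Define
\[
M'=(1-\theta)M+\frac{\eta W}{\alpha c_{\min}},\qquad
y_i=\frac{V_i}{c_i}-b-M' .
\]
Then $y_i(0)\le-M'\le0$, and Lemma~\ref{lem:diss} gives, on $\mathcal I_t$,
\begin{align*}
\partial y_i&\le-\alpha\frac{V_i}{c_i}+(1-\theta)\alpha(b+M)
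+\frac{\eta W}{c_{\min}}+\theta\alpha b\\
&=-\alpha y_i .
\end{align*}
By (F1), every $y_i$ is nonpositive on $\mathbb T_t$. This says that
$M\le M'$, that is,
\[
M\le\frac{\eta W}{\theta\alpha c_{\min}} .
\]
Now \eqref{eq:iss} follows from
\begin{gather*}
\lambda_{\min}(P)\|e(t)\|^2\le\sum_iV_i(t)\le Nc_{\max}\big(b(t)+M\big),\\
b(t)\le\beta(t)\lambda_{\max}(P)\|e(0)\|^2/c_{\min}.
\end{gather*}
Since $\beta$ decays exponentially, taking square roots in \eqref{eq:iss}
gives ISS. The claims about the leader follow from
$\|(\Delta_i-\Delta_0)x_0\|\le2\bar\delta\|x_0\|$.
\end{proof}

\begin{remark}[The Discrete-Time Case]
The proof in \cite{acf} identifies the increment of $\max_iV_i/c_i$ with that
of the currently largest term. In DT this identity can fail, since the
maximizing index may change during a step. The step can be repaired by taking
the index that is maximal at the next instant and using $\alpha\le1$. The
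issue does not arise above, where no index is selected.
\end{remark}

The proof uses only the outer terms of \eqref{eq:weights}. Dropping the middle
term removes the degree matrix from the small-gain condition.

\begin{corollary}[Relaxed Small-Gain Condition]\label{cor:relaxed}
Let Assumptions~\ref{ass:bounds} and~\ref{ass:lmi} hold, and suppose that
\begin{equation}\label{eq:relaxed}
\gamma\,\rho(\mathcal A)^2<\alpha .
\end{equation}
Take any $q$ with $\sqrt{\gamma/\alpha}\,\mathcal Aq<q$, and define
$\beta,\kappa,\zeta$ as in Theorem~\ref{th:main} from
\[
c_i=q_i^2,\qquad
\theta=1-\frac\gamma\alpha\max_i\frac{(\mathcal Aq)_i^2}{q_i^2}.
\]
Then \eqref{eq:iss} holds and the network is practically synchronized.
Moreover, \eqref{eq:sg} implies \eqref{eq:relaxed}.
\end{corollary}

\begin{proof}
By (F2), such $q$ exist and are positive, so $\theta\in(0,1]$. The inequality
between the outer terms of \eqref{eq:weights} holds by the choice of $\theta$,
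and the rest of the proof of Theorem~\ref{th:main} applies unchanged.

For the last claim, assume \eqref{eq:sg}, take $c$ as in
Theorem~\ref{th:main}, and let $Q=\diag(\sqrt{c_1},\dots,\sqrt{c_N})$. By
\eqref{eq:weights}, the nonnegative matrix
$\sqrt{\gamma/\alpha}\,Q^{-1}\mathcal AQ$ has all row sums below $1$. Its
spectral radius is therefore below $1$, which is \eqref{eq:relaxed}.
\end{proof}

Conditions that bound a local gain times the spectral radius of a normalized
adjacency matrix are known in $H_\infty$ cooperative output regulation
\cite{huang,sarsilmaz}. Corollary~\ref{cor:relaxed} is their counterpart for
the LMIs of \cite{acf} and the explicit bound \eqref{eq:iss}.

\section{Numerical Example}
\label{sec:example}

The following CT example shows that \eqref{eq:relaxed} is strictly weaker than
\eqref{eq:sg}.

\subsection{Network Description}

Take a constant scalar leader and two scalar followers
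$\dot x_i=2hx_i+u_i$, with $h>0$. Thus $B=1$, and we choose
$A=\bar\delta=\Delta_1=\Delta_2=-\Delta_0=h$. Let $a_{12}=a_{21}=1$,
$a_{10}=a_{20}=3$ and $K=-1$. Then $d_1=d_2=4$, $\rho(\mathcal A)=1$ and
$\rho(D\mathcal A)=4$. The error matrix $(2h-4)I+\mathcal A$ has eigenvalues
$2h-3$ and $2h-5$, so the error system is ISS exactly when $h<3/2$.

\subsection{Comparison of the Two Conditions}

Here $Y=-X$, and completing squares shows that $\mathcal L(4)\preceq0$ is
equivalent to
\[
\Big(2h-8+\alpha+\frac1\gamma\Big)X+\frac1\eta+\tau+\frac{h^2X^2}{\tau}\le0 .
\]
The best choice of $\tau$ is $hX$, so suitable $X,\eta,\tau>0$ exist exactly
when $4h+\alpha+1/\gamma<8$. The infimum of $\alpha+1/\gamma$ is $4$ under
\eqref{eq:sg} and $2$ under \eqref{eq:relaxed}. For this gain,
Theorem~\ref{th:main} therefore covers $h<1$, while
Corollary~\ref{cor:relaxed} covers the whole stable range $h<3/2$.

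For $h=1$ we may take $\alpha=2$, $\gamma=\eta=\tau=X=1$ and $q=\col(1,1)$.
The corollary gives $\theta=1/2$ and
\[
\|e(t)\|^2\le2\exp(-t)\|e(0)\|^2+8x_0^2 .
\]
The errors converge to $e_1=e_2=2x_0$, so the ultimate bound $8x_0^2$ is
attained.

\section{Conclusions}
\label{sec:concl}

Under the LMI and small-gain hypotheses of \cite{acf}, the practical
synchronization estimate follows from one substitution and one scalar
inequality, with unchanged constants in both time domains. The coupling enters
the estimate only through the outer inequality of \eqref{eq:weights}, which
allows $\rho(D\mathcal A)$ to be replaced by $\rho(\mathcal A)^2$. The
conservatism caused by the common matrix $P$ and the degree interval remains,
since the LMIs themselves are unchanged.

\begin{thebibliography}{99}

\bibitem{acf}
A.~Ardelean, G.~Casadei, and P.~Frasca.
Scalable practical synchronization of heterogeneous linear systems.
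arXiv:2611.12423, 2026.

\bibitem{bailey}
F.~N. Bailey.
The application of Lyapunov's second method to interconnected systems.
\emph{J. SIAM Control}, 3(3):443--462, 1965.

\bibitem{bellman}
R.~Bellman.
Vector Lyapunov functions.
\emph{J. SIAM Control}, 1(1):32--34, 1962.

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}.
SIAM, 1994.

\bibitem{drw2007}
S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth.
An ISS small gain theorem for general networks.
\emph{Math. Control Signals Systems}, 19(2):93--122, 2007.

\bibitem{drw2010}
S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth.
Small gain theorems for large scale systems and construction of ISS Lyapunov
functions.
\emph{SIAM J. Control Optim.}, 48(6):4089--4118, 2010.

\bibitem{deoliveira}
M.~C. de~Oliveira and R.~E. Skelton.
Stability tests for constrained linear systems.
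In \emph{Perspectives in Robust Control}, pages 241--257. Springer, 2001.

\bibitem{gatke}
C.~Gatke, J.~D. Schiller, and M.~A. M\"uller.
Small-gain analysis of exponential incremental input/output-to-state stability
for large-scale distributed systems.
arXiv:2604.07081, 2026.

\bibitem{halanay}
A.~Halanay.
\emph{Differential Equations: Stability, Oscillations, Time Lags}.
Academic Press, 1966.

\bibitem{huang}
C.~Huang and X.~Ye.
Cooperative output regulation of heterogeneous multi-agent systems: An
$H_\infty$ criterion.
\emph{IEEE Trans. Automat. Control}, 59(1):267--273, 2014.

\bibitem{montenbruck}
J.~M. Montenbruck, M.~B\"urger, and F.~Allg\"ower.
Practical synchronization with diffusive couplings.
\emph{Automatica}, 53:235--243, 2015.

\bibitem{panteley}
E.~Panteley and A.~Lor\'{\i}a.
Synchronization and dynamic consensus of heterogeneous networked systems.
\emph{IEEE Trans. Automat. Control}, 62(8):3758--3773, 2017.

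\bibitem{sarsilmaz}
S.~B. Sarsilmaz and T.~Yucelen.
A distributed control approach for heterogeneous linear multiagent systems.
arXiv:1901.02600, 2019.

\bibitem{scardovi}
L.~Scardovi and R.~Sepulchre.
Synchronization in networks of identical linear systems.
\emph{Automatica}, 45(11):2557--2562, 2009.

\bibitem{wieland}
P.~Wieland, R.~Sepulchre, and F.~Allg\"ower.
An internal model principle is necessary and sufficient for linear output
synchronization.
\emph{Automatica}, 47(5):1068--1074, 2011.

\bibitem{zames}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems,
Part~I.
\emph{IEEE Trans. Automat. Control}, 11(2):228--238, 1966.

\end{thebibliography}

\end{document}
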